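# On a short proof of the characterization of MP-pseudoinvex multiobjective control problems

Claude

*Autonomous unpublished manuscript*

**Abstract** De Oliveira and Silva characterized, through MP-pseudoinvexity, the fixed-time nonsmooth multiobjective control problems in which every extremal is Pareto optimal. Their theorem has a general form and a multiplier-free form, the latter for normal problems satisfying a condition on the weights. We prove both forms under the original measurability and Lipschitz hypotheses. The proof uses one integration by parts, a measurable selection, and the minimization of a continuous function on a cube. It invokes no maximum principle. One correction is needed: as printed, the necessity half mixes limiting and convexified transversality conditions, and two examples show that it is then false. We prove it with these conditions matched. This is the printed statement whenever the limiting subdifferentials of the weighted costs and the limiting normal cones of the endpoint set are convex.

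## 1 Opening words

The aim of this work is to simplify the proof of a theorem of de Oliveira and Silva [7], which describes the multiobjective control problems for which the conditions of the Pontryagin maximum principle [15] guarantee optimality.

Results of this kind began in mathematical programming. Hanson [10] introduced invex functions. Craven and Glover [4] showed that they are exactly the differentiable functions whose stationary points are all global minimizers; see also Ben-Israel and Mond [1]. Martin [13] found the counterpart for constrained problems, KT-invexity. Zălinescu [18] has stressed that invexity essentially restates the optimality of stationary points, and we take that view here.

In optimal control, MP-pseudoinvexity was introduced for smooth multiobjective problems by de Oliveira, Silva and Rojas-Medar [5]. Nonsmooth scalar problems were treated in [6], and infinite horizons in [8]. The nonsmooth multiobjective theorem of [7] says that a problem is MP-pseudoinvex if and only if all its extremals are Pareto optimal. It has a multiplier-free form for normal problems [7, Corollary 1] and a general form [7, Corollary 4]. We know of no other proof of it.

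The hard step is necessity in the multiplier-free form. At a process which is not extremal, one must find a single linearized direction that decreases every objective and meets the linearized endpoint constraint exactly. In [7] this is done by applying the nonsmooth multiobjective maximum principle to an auxiliary control problem. That principle is in turn derived, in outline, from necessary conditions for differential inclusions. One could instead follow the classical theory of linear systems [11], which rests on Lyapunov's convexity theorem.

We need neither result, and no fixed point theorem or Ekeland principle takes their place. The direction is spliced together from finitely many controls, and the switching times are found by minimizing a continuous function on a cube. The rest of the proof uses two ingredients already present in [7], integration by parts and Aumann's selection theorem. They settle the general form in a few lines, one multiplier at a time.

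The ideas behind the splicing have a history. Reduction to finitely many control variations by compactness of the normalized multipliers goes back to Dubovitskii and Milyutin; see Dmitruk and Osmolovskii [9] and Korytowski [12]. Reading a multiplier off the minimizer of a penalty function is the device of McShane [14].

The statement in [7] needs a correction. There, extremals are defined with the limiting subdifferential and the limiting normal cone, but the necessity proofs deliver only convexified transversality conditions. Examples 1 and 2 show that the printed necessity statements fail for this reason. (In [6], the converse for the multiplier-free condition was claimed only for smooth problems.) We prove sufficiency as printed, and necessity for the extremals that the arguments of [7] actually produce, with no added hypothesis on the data. The general form is also proved for limiting extremals, provided the limiting multipliers are used in the definition of MP-pseudoinvexity.

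Section 2 fixes the setting. Section 3 contains the proof, first in the normal case and then in general. Section 4 notes that the scalarization theorems for MP-invex problems follow from the same identity.

## 2 Preliminaries

### 2.1 Notation

Inequalities between vectors are componentwise, and $v\lneqq w$ means that $v\le w$ and $v\ne w$. Norms are Euclidean, and $|A|$ is the Lebesgue measure of a set $A$. The polar cone of $Q$ is $Q^*=\{q: q\cdot z\le 0\ \ \forall z\in Q\}$. We write $\mathcal L\times\mathcal B^m$ for the product of the Lebesgue σ-algebra of $[S,T]$ and the Borel σ-algebra of $\mathbb R^m$. An *arc* is an absolutely continuous map $x:[S,T]\to\mathbb R^n$, and $e(x):=(x(S),x(T))$.

### 2.2 Basic definitions

The symbols $N_C$, $\bar T_C$, $\partial$ and $D$ denote the limiting normal cone, the Clarke tangent cone, the limiting subdifferential and the generalized Jacobian [3, 17]. For $C$ closed and $g$ locally Lipschitz,

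$$\bar T_C(c)=N_C(c)^*,\qquad Dg(c)^\top\omega=\operatorname{co}\partial(\omega\cdot g)(c).\tag{1}$$

We quote two standard results.

**(A)** (Aumann; see [2, Theorems III.22 and III.23].) If $G\in\mathcal L\times\mathcal B^m$, then its projection $A$ on $[S,T]$ is Lebesgue measurable, and there is a measurable $v:A\to\mathbb R^m$ whose graph lies in $G$.

**(R)** ([16, Theorems 6.1 and 6.2].) A nonempty convex set $Q\subset\mathbb R^\ell$ has nonempty relative interior, and the midpoint of a point of $\operatorname{cl}Q$ and a point of $\operatorname{ri}Q$ lies in $Q$. For a convex cone, therefore, $\operatorname{cl}Q+\operatorname{ri}Q\subset Q$.

### 2.3 The multiobjective optimal control problem

Problem (MCP) is

$$
\begin{aligned}
&\text{minimize } && g(x(S),x(T))\\
&\text{subject to } && \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\quad\text{a.e. } t\in[S,T],\\
& && (x(S),x(T))\in C.
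\end{aligned}
$$

The interval is fixed, $g$ takes values in $\mathbb R^k$, the set $C\subset\mathbb R^{2n}$ is closed, and $\emptyset\neq U(t)\subset\mathbb R^m$.

A *control function* is a measurable $u$ with $u(t)\in U(t)$ a.e. A *feasible process* consists of an arc and a control function satisfying the constraints. Throughout, $(\bar x,\bar u)$ is a feasible process, and

$$\bar e:=e(\bar x),\qquad K:=\bar T_C(\bar e).$$

The process is *Pareto optimal* if no feasible $(x,u)$ has $g(e(x))\lneqq g(\bar e)$. It is *weak Pareto optimal* if none has $g(e(x))<g(\bar e)$.

### 2.4 Hypotheses

At each feasible process we assume the hypotheses of [7].

- **(H1)** For every $x$, the map $f(\cdot,x,\cdot)$ is $\mathcal L\times\mathcal B^m$ measurable.
- **(H2)** There are $\delta>0$ and a measurable $L$, with $L(\cdot,\bar u(\cdot))$ integrable, such that for a.e. $t$ and all $v\in U(t)$ the map $f(t,\cdot,v)$ is $L(t,v)$-Lipschitz on the ball of radius $\delta$ about $\bar x(t)$.
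- **(H3)** The graph $\operatorname{Gr}(U)$ belongs to $\mathcal L\times\mathcal B^m$.
- **(H4)** The cost $g$ is locally Lipschitz.

Put

$$d(t,v):=f(t,\bar x(t),v)-f(t,\bar x(t),\bar u(t)),\qquad d_u(t):=d(t,u(t)).$$

After a null set of times is discarded, $d$ is $\mathcal L\times\mathcal B^m$ measurable on $\operatorname{Gr}(U)$. This follows from (H1) and (H2) on approximating $\bar x$ uniformly by step functions.

The letter $\gamma$ always denotes a matrix in $Dg(\bar e)$, with rows $\gamma_j$. The letter $\zeta$ denotes a measurable selection of $t\mapsto D_xf(t,\bar x(t),\bar u(t))$, which is integrable by (H2).[^1]

[^1]: Measurability of $\zeta$ is tacit in [7], and it does not restrict (2) below. Indeed, the set of $(t,y,\vartheta)$ with $\|y\|<\delta$ and $\nabla_xf(t,\bar x(t)+y,\bar u(t))=\vartheta$ is product measurable, because differentiability can be tested on rational increments. By the projection part of (A), the support function of $D_xf(t,\bar x(t),\bar u(t))$ is measurable in $t$. This multifunction thus has measurable graph, and by (A) any selection satisfying (2) can be replaced by a measurable one.

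### 2.5 The conditions of the maximum principle

These conditions serve only as definitions. Consider triples $(\lambda,\omega,p)$, where $\lambda\in\{0,1\}$, $\omega\in\mathbb R^k_+$ is a unit vector, $p$ is an arc, $(\lambda,p)\neq(0,0)$, and, for some $\zeta$,

$$-\dot p(t)=\zeta(t)^\top p(t)\quad\text{a.e.}\tag{2}$$

Such a triple is a *multiplier of type $i$*, written $(\lambda,\omega,p)\in\Lambda_i$, if

$$
(p(S),-p(T))\in
\begin{cases}
\lambda\,\partial(\omega\cdot g)(\bar e)+N_C(\bar e), & i=1,\\
\lambda\,Dg(\bar e)^\top\omega+N_C(\bar e), & i=2,\\
\lambda\,Dg(\bar e)^\top\omega+K^*, & i=3.
\end{cases}
$$

By (1), $\Lambda_1\subset\Lambda_2\subset\Lambda_3$. So every multiplier satisfies

$$(p(S),-p(T))=\lambda\gamma^\top\omega+\nu\quad\text{for some }\gamma\text{ and some }\nu\in K^*.\tag{3}$$

We regard $\zeta$, $\gamma$ and $\nu$ as given with the multiplier. Their choice will not matter.

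The process is an *$i$-extremal* if some multiplier in $\Lambda_i$ satisfies the maximum condition

$$p(t)\cdot d(t,v)\le0\quad\text{for all }v\in U(t),\ \text{for a.e. }t.\tag{4}$$

It is a *normal* $i$-extremal if this multiplier can be taken with $\lambda=1$.

In [7], extremals are defined to be of type 1, while the set called $\Lambda(\bar x,\bar u)$ is $\Lambda_2$. The proofs of Propositions 1 and 2 there produce extremals of types 3 and 2, respectively. By (1), the three types coincide when $N_C(\bar e)$ and the sets $\partial(\omega\cdot g)(\bar e)$ are convex. This is so, for instance, if $g$ is $C^1$ or has convex components, and $C$ is convex or a $C^1$ manifold.

### 2.6 More definitions

Let $\alpha\in(0,1)$. An *$\alpha$-variation* is a pair $(\eta,\xi)$ in which $\eta$ is an arc with $e(\eta)\in K$, and $u:=\bar u+\alpha\xi$ is a control function with $d_u$ integrable. The quotient written $\Delta_\alpha f(t,\bar x(t),\bar u(t))(\xi(t))$ in [7] equals $d_u(t)/\alpha$.

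The set $\mathcal F_\alpha(\zeta)$ of *$\alpha$-feasible directions* consists of the $\alpha$-variations with $\dot\eta=\zeta\eta+d_u/\alpha$ a.e. For a multiplier and an $\alpha$-variation, let

$$\mathcal J_\alpha(\eta,\xi):=\lambda\,\omega\cdot\gamma e(\eta)+\int_S^Tp\cdot\Big(\dot\eta-\zeta\eta-\frac{d_u}{\alpha}\Big)\,dt.$$

## 3 MP-pseudoinvexity and sufficient optimality conditions

By (2), $p\cdot(\dot\eta-\zeta\eta)$ is the derivative of $p\cdot\eta$. Its integral is therefore $-(p(S),-p(T))\cdot e(\eta)$, and (3) gives, as in [7],

$$\mathcal J_\alpha(\eta,\xi)=-\nu\cdot e(\eta)-\frac1\alpha\int_S^Tp\cdot d_u\,dt.\tag{5}$$

Since $\nu\in K^*$ and $e(\eta)\in K$,

$$\text{if the multiplier satisfies (4), then }\mathcal J_\alpha\ge0\text{ on all }\alpha\text{-variations.}\tag{6}$$

### 3.1 The normal case

Two lemmas are needed. The first turns a failure of the maximum condition into a control.

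**Lemma 1** *If an arc $p$ violates (4), then there are a set $A$ of positive measure and a control function $u$, equal to $\bar u$ off $A$, such that $d_u$ is bounded and $\inf_A p\cdot d_u>0$.*

*Proof* The times at which the inequality in (4) fails are covered by the projections of the measurable sets

$$G_N=\{(t,v)\in\operatorname{Gr}(U):\ p(t)\cdot d(t,v)\ge1/N,\ \ \|d(t,v)\|\le N\},\qquad N=1,2,\dots$$

So one of these projections, $A$, is not null. Define $u$ on $A$ by (A), and put $u=\bar u$ elsewhere. □

The second lemma splices finitely many functions so as to reach a cone exactly.

**Lemma 2** *Let $Q\subset\mathbb R^\ell$ be a convex cone containing $0$, and let $\Sigma$ be the set of unit vectors of $Q^*$. Suppose that each $q\in\Sigma$ is assigned a set $A_q\subset[S,T]$ of positive measure and a bounded measurable map $b_q:A_q\to\mathbb R^\ell$ with $\inf_{A_q}q\cdot b_q>0$. Then, for every $z\in\mathbb R^\ell$, there are $\varepsilon>0$, finitely many $q_j\in\Sigma$, and disjoint measurable sets $E_j\subset A_{q_j}$ such that*

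$$\varepsilon z-\sum_j\int_{E_j}b_{q_j}\,dt\in Q.$$

*Proof* The function $q'\mapsto\inf_{A_q}q'\cdot b_q$ is continuous, and it is positive at $q$. Since $\Sigma$ is compact, there are $\kappa>0$ and pairs $(A_j,b_j)=(A_{q_j},b_{q_j})$, $j=1,\dots,N$, such that

$$\text{for every }q\in\Sigma\text{ there is a }j\text{ with }q\cdot b_j\ge2\kappa\text{ on }A_j.\tag{7}$$

(If $\Sigma$ is empty, take $N=0$.) Passing to subsets, we may assume that the $A_j$ are disjoint and have a common measure $\mu>0$.

Fix $z_0\in\operatorname{ri}Q$ and $\varepsilon>0$ with $\varepsilon\|z-z_0\|<\kappa\mu$. For $\tau\in[S,T]^N$ put

$$E_j=A_j\cap[S,\tau_j],\qquad Z=\varepsilon(z-z_0)-\sum_j\int_{E_j}b_j\,dt,\qquad \varphi(\tau)=\operatorname{dist}(Z,Q)+\kappa\sum_j|E_j|.$$

Let $\tau$ minimize the continuous function $\varphi$. Then $\varphi(\tau)\le\varphi(S,\dots,S)<\kappa\mu$, so $|E_j|<|A_j|$ for every $j$.

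Suppose that $\rho:=\operatorname{dist}(Z,Q)>0$. The point of the closed convex cone $\operatorname{cl}Q$ nearest to $Z$ is $Z-\rho q$ for some $q\in\Sigma$. Take $j$ as in (7). For small $h>0$ we can increase $\tau_j$ so that $E_j$ gains a set $F\subset A_j$ of measure $h$. The second term of $\varphi$ grows by $\kappa h$, while the first becomes at most

$$\Big\|\rho q-\int_Fb_j\,dt\Big\|\le\big(\rho^2-4\kappa\rho h+O(h^2)\big)^{1/2}=\rho-2\kappa h+O(h^2).$$

This contradicts minimality. Hence $Z\in\operatorname{cl}Q$, and $Z+\varepsilon z_0\in Q$ by (R). □

We apply Lemma 2 to a cone whose polar consists of multipliers.

**Proposition 1** *If $(\bar x,\bar u)$ is not a 3-extremal, then for all $\alpha\in(0,1)$, $\gamma$ and $\zeta$ there is $(\eta,\xi)\in\mathcal F_\alpha(\zeta)$ with $\gamma e(\eta)<0$.*

*Proof* Let the matrix function $\Psi$ solve $\dot\Psi=-\Psi\zeta$, $\Psi(T)=I$. Consider the convex cone

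$$Q=\big\{(-\gamma c-s,\ \Psi(S)c_0-c_1):\ c=(c_0,c_1)\in K,\ s\in\mathbb R^k_+\big\}\subset\mathbb R^k\times\mathbb R^n.$$

Let $q=(w,r)$ be a unit vector of $Q^*$. The arc $p=\Psi^\top r$ satisfies (2) and $p(T)=r$. Taking first $c=0$ and then $s=0$ in the definition of $Q$, we get

$$w\ge0,\qquad (p(S),-p(T))-\gamma^\top w\in K^*.$$

If $w\ne0$, then $(1,w/\|w\|,p/\|w\|)\in\Lambda_3$. If $w=0$, then $p\ne0$ and $(0,\omega,p)\in\Lambda_3$ for any unit $\omega\ge0$. Since the process is not a 3-extremal, $p$ violates (4) in either case.

Let $A_q$ and $u_q$ be given by Lemma 1, and put $b_q=(0,\Psi d_{u_q})$. Then $q\cdot b_q=p\cdot d_{u_q}$, so Lemma 2 applies. Use it with $z=(\mathbf 1,0)$, where $\mathbf 1=(1,\dots,1)$. Let $u$ equal $u_{q_j}$ on $E_j$ and $\bar u$ elsewhere. Then $u$ is a control function, $d_u$ is bounded, and $\big(\varepsilon\mathbf 1,-\int_S^T\Psi d_u\,dt\big)\in Q$. Thus some $c\in K$ satisfies

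$$\gamma c\le-\varepsilon\mathbf 1,\qquad c_1=\Psi(S)c_0+\int_S^T\Psi d_u\,dt.$$

Let $y$ solve $\dot y=\zeta y+d_u$, $y(S)=c_0$. The derivative of $\Psi y$ is $\Psi d_u$, so $y(T)=c_1$. The pair $(\eta,\xi)=(y/\alpha,(u-\bar u)/\alpha)$ is the required direction. □

**Definition 1** ([7, Definition 1]) (MCP) is *MP-pseudoinvex at $(\bar x,\bar u)$* if, for every feasible $(x,u)$ with $g(e(x))\le g(\bar e)$ and all $\alpha\in(0,1)$, $\gamma$ and $\zeta$, some $(\eta,\xi)\in\mathcal F_\alpha(\zeta)$ satisfies

$$\gamma_j\cdot e(\eta)\le0\ \text{ for every }j,\quad\text{with strict inequality if }g_j(e(x))<g_j(\bar e).\tag{8}$$

It is *MP-pseudoinvex* if this holds at every feasible process.

Hypothesis (H($\omega$)) of [7] is the following condition on a weight $\omega$. Whenever two feasible processes satisfy $g(e(x))\lneqq g(e(x'))$, some index $j$ has both $\omega_j>0$ and $g_j(e(x))<g_j(e(x'))$. It holds automatically if $\omega>0$, and in particular if $k=1$.

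**Theorem 1** *Let $(\bar x,\bar u)$ be a normal extremal of any type, with multiplier $(1,\omega,p)$, and let Definition 1 hold at $(\bar x,\bar u)$. Then the process is weak Pareto optimal. If (H($\omega$)) holds, it is Pareto optimal.*

*Proof* Suppose that a feasible process has $g(e(x))\lneqq g(\bar e)$. Apply Definition 1 with the $\gamma$ and $\zeta$ of the multiplier. For the resulting direction the integrand in $\mathcal J_\alpha$ vanishes, so (6) gives $\sum_j\omega_j\,\gamma_j\cdot e(\eta)\ge0$. But (8) makes this sum negative if $g(e(x))<g(\bar e)$ or if (H($\omega$)) holds. □

**Theorem 2** *If every 3-extremal is Pareto optimal, then (MCP) is MP-pseudoinvex in the sense of Definition 1.*

*Proof* At a Pareto optimal process, $(\eta,\xi)=(0,0)$ satisfies (8). At any other feasible process, Proposition 1 applies. □

Together, the two theorems give the multiplier-free characterization.

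**Corollary 1** *Suppose that every 3-extremal is normal, with a multiplier whose weight satisfies (H($\omega$)). Then (MCP) is MP-pseudoinvex in the sense of Definition 1 if and only if every 3-extremal is Pareto optimal.*

The assumption follows from the hypotheses "normal" and "(H)" of [7, Corollary 1], read for type 3. Theorem 1 contains [7, Theorems 2–5] as printed. The next example shows that type 3 cannot be replaced by type 1 or 2 in Theorem 2 or Corollary 1, even when $f$ and $g$ are linear.

*Example 1* On $[0,1]$, minimize $x_1(1)$ subject to

$$\dot x=u\in\mathbb R^2,\qquad x(0)=0,\qquad x(1)\in V:=\{(a,|a|):a\ge-1\}.$$

Condition (4) forces $p=0$, and hence $\lambda=1$. So a process is an extremal of type 1 or 2 exactly when $(-1,0)\in N_V(x(1))$. Along the two open edges of $V$ the normals are multiples of $(1,1)$ or $(1,-1)$, and

$$N_V(0)=\{\nu:\nu_2\le-|\nu_1|\}\cup\{\nu:\nu_2=|\nu_1|\}.$$

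These extremals therefore end at $(-1,1)$, and all of them are normal and optimal. However, the zero process is not optimal and has $K=\{0\}$, so (8) cannot hold there. Thus [7, Theorem 6 and Corollary 1] fail as printed.

### 3.2 The general case

This case needs only identity (5) and Lemma 1.

**Definition 2** Let $i\in\{1,2,3\}$. (MCP) is *MP-pseudoinvex of type $i$ at $(\bar x,\bar u)$* if, for every $\alpha\in(0,1)$ and every multiplier in $\Lambda_i$, there is an $\alpha$-variation $(\eta,\xi)$ such that, for all feasible $(x,u)$,

$$g(e(x))\lneqq g(\bar e)\ \Longrightarrow\ \mathcal J_\alpha(\eta,\xi)<0.$$

The word *normal* is added if this is required only of multipliers with $\lambda=1$. When no process is named, the property is required at every feasible process.

For $i=2$ this is [7, Definition 2].

**Theorem 3** *Let $i\in\{1,2,3\}$. (MCP) is (normal) MP-pseudoinvex of type $i$ at $(\bar x,\bar u)$ if and only if this process is Pareto optimal or is not a (normal) $i$-extremal. Consequently, (MCP) is (normal) MP-pseudoinvex of type $i$ if and only if every (normal) $i$-extremal is Pareto optimal.*

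*Proof* At a Pareto optimal process the implication in Definition 2 is vacuous. At any other process, the definition asks that each (normal) multiplier in $\Lambda_i$ admit, for each $\alpha$, a variation with $\mathcal J_\alpha<0$.

A multiplier satisfying (4) admits none, by (6). A multiplier violating (4) admits one: take $u$ from Lemma 1, and put $\eta=0$, $\xi=(u-\bar u)/\alpha$ in (5). So the definition holds exactly when no (normal) multiplier in $\Lambda_i$ satisfies (4), that is, when the process is not a (normal) $i$-extremal. □

The case $i=2$ characterizes the MP-pseudoinvexity of [7]. Since $\Lambda_1\subset\Lambda_2$, it contains [7, Theorems 7 and 8] as printed. The case $i=1$ characterizes the problems whose extremals, in the sense of [7], are all Pareto optimal. The two cases cannot be mixed.

*Example 2* On $[0,1]$, minimize $-|x(1)|$ subject to $\dot x=u\in[-1,1]$ and $x(0)=0$.

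The endpoint $x(1)$ is free, so $\lambda=1$. All limiting subgradients of $-|\cdot|$ equal $\pm1$. A 1-extremal thus has $p\equiv\pm1$ and, by (4), $u=p$ a.e., so it is optimal.

The zero process is not optimal. There $\gamma=0$ belongs to $Dg(\bar e)$, so $(1,1,0)\in\Lambda_2$, and $\mathcal J_\alpha$ vanishes identically for this multiplier. The problem is therefore not MP-pseudoinvex of type 2, and [7, Theorem 9 and Corollary 4] fail as printed.

*Remark 1* Measurable selection is the only nonelementary tool above, and Theorem 3 itself implies the form of it used in Lemma 1. Let $G\in\mathcal L\times\mathcal B^m$ have a non-null projection on $[0,1]$, and suppose that $\mathbf 1_G(t,u(t))=0$ a.e. for every measurable $u$. Minimize $-x_1(1)-x_2(1)^2$ subject to $\dot x=(\mathbf 1_G(t,u),v)$ and $x(0)=0$, with unconstrained controls $(u,v)$. Every multiplier has $p_1\equiv1$ and violates (4), so Theorem 3 makes the problem MP-pseudoinvex. Yet the zero process is not optimal, and there $p\equiv(1,0)$ and $\mathcal J_\alpha\equiv0$. This contradiction shows that $G$ has a measurable selection on some set of positive measure.

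## 4 Generalized invexity and scalarization

MP-invexity at $(\bar x,\bar u)$, in the sense of [7, Definition 4], provides for each multiplier in $\Lambda_2$ a variation such that

$$\omega\cdot g(e(x))-\omega\cdot g(\bar e)\ge\mathcal J_\alpha(\eta,\xi)\quad\text{for all feasible }(x,u).$$

Its normal version provides this for $\lambda=1$. So does [7, Definition 3], which gives $(\eta,\xi)\in\mathcal F_\alpha(\zeta)$ with $g(e(x))-g(\bar e)\ge\gamma e(\eta)$.

If the multiplier satisfies (4), then (6) shows that $(\bar x,\bar u)$ minimizes the scalar cost $\omega\cdot g$. This recovers [7, Theorems 14 and 15].

## 5 Conclusion

At a process which is not Pareto optimal, Definition 2 says that each multiplier violates the maximum condition, and Lemma 1 provides a control that witnesses each violation. Definition 1 asks for a single descent direction, and Lemma 2 builds it from finitely many of the witnesses for the multipliers of type 3. With the transversality conditions matched, this proves both characterizations of de Oliveira and Silva under their hypotheses, without any theory of necessary conditions.
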